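# Endpoint Recovery: The Standard Data-Free Loss Computes Shocks at the End of Each Time Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free fine-tuning adapts a neural operator by minimizing a squared PDE residual together with a squared initial-condition error. This loss is widely regarded as unsuitable for shocks, because its minimizers smear them. We prove that the smearing disappears at the final time of the training window, which is the only state an autoregressive model passes on. For the inviscid Burgers equation, with any bounded initial datum, window length and positive loss weights, we compute the infimum of the unmodified loss exactly. We then bound the endpoint $L^1$ error by an explicit constant times the square root of the excess over this infimum. No viscosity, entropy penalty, weak form or limit in the weights is used. A shear of the query coordinate makes the same loss convex, so that fine-tuning over a frozen shared basis becomes a convex program with a convergence rate. Endpoint recovery extends to weak shocks of one-dimensional strictly hyperbolic systems with a convex entropy. This covers the shallow water equations and, under a slope bound on the prediction, the compressible Euler equations.

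## 1 Introduction

Physics-informed learning replaces solution data by the governing equation (Raissi et al., 2019). SymOnet (Anonymous, 2027) applies this idea to an operator foundation model. It freezes a shared query representation, trains adapters on residuals obtained by automatic differentiation, and feeds the last predicted state of each window into the next. Its benchmarks include a dam break and nearly inviscid compressible flow. Its error analysis, however, assumes a residual-to-solution estimate that is verified only for a linear parabolic equation, and leaves shock-forming equations open.

An estimate of the usual kind cannot close this gap. A continuous function close to a shock has a large residual, so minimizing the residual moves the prediction away from the solution (Chaumet & Giesselmann, 2022). The common response has been to change the loss.

The autoregressive setting suggests a different question, because a rollout needs only the last state of each window. *Can a loss that selects the wrong trajectory still select the right endpoint?* We show that the standard loss does. **This paper makes three contributions.**

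- **Exact endpoint recovery.** For Burgers' equation we compute the minimal loss. Every minimizing sequence converges to the entropy solution at the final time, with an optimal stability exponent and a constant independent of the data.
- **Convex fine-tuning on a shared basis.** After a shear of the query coordinate, the loss is convex in the coefficients of any fixed basis. One explicit basis gives convergent rollouts for all data of bounded variation.
- **Weak shocks in systems.** For waves of amplitude $\delta$ followed past shock formation, near-minimizers have an error of order $\delta$ inside the window and $o(\delta)$ at its end.

## 2 Related Work

Two lines of research meet in this result.

**Residual losses at shocks.** Chaumet & Giesselmann (2022) show that the strong residual blows up along natural smoothings of a shock. Otmani et al. (2026) compute the residual energy of viscous traveling profiles and explain why training widens them. Closest to our question, Esteve-Yagüe et al. (2026) identify the limit of minimizing sequences for a *stationary* transonic problem and show that it does not solve the equation. The convergence guarantees of De Ryck et al. (2024) and Cao et al. (2026) concern different objectives, built on entropy inequalities. We keep the strong-form loss, treat the evolution problem with arbitrary bounded data, and obtain a positive result.

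**Hidden convexity and weak waves.** Brenier (2017) introduced a dual formulation of conservation laws as an alternative to least squares. For Burgers' equation it produces a "shock-free substitute" that agrees with the entropy solution at the final time. The idea that a variational problem can miss the trajectory and still find its endpoint is his. Mirebeau & Stampfli (2025) discretize that formulation, and our functional (4) is a time-weighted version of it with a terminal penalty.

The new link is that the ordinary least-squares loss *equals* such a functional after a change of variables depending on the prediction. Our lower bound also survives when that change of variables folds, so it applies to arbitrary networks. For systems we use the classical construction of entropies in Riemann invariants (Lax, 1971) and weakly nonlinear geometric optics (DiPerna & Majda, 1985; Chen et al., 2013).

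## 3 Methodology

### 3.1 Problem Setup

Let $\mathbb T=\mathbb R/\mathbb Z$ and $a\in L^\infty(\mathbb T)$. Let $u^*$ be the entropy solution of $u_t+uu_x=0$ with initial datum $a$. A *prediction* is any Lipschitz function $u$ on $[0,T]\times\mathbb T$. The standard loss is

$$
\mathcal L(u)=\frac1{2\kappa}\int (u(0,x)-a(x))^2\,dx+\frac12\int_0^T\!\!\int\lambda(t)\,R^2\,dx\,dt,\qquad R=u_t+uu_x. \tag{1}
$$

The constant $\kappa>0$ and the smooth positive weight $\lambda$ on $[0,T]$ are arbitrary. They define five functions of time:

$$
k=\kappa+\int_0^t\frac{ds}{\lambda(s)},\qquad h=\int_0^tk,\qquad \ell=\frac hk,\qquad \theta=t-\ell,\qquad \mu=\frac{k'}{k^2}. \tag{2}
$$

A subscript $T$ denotes the value at $t=T$. For uniform sampling, $\lambda=1$, we have $k=t+\kappa$ and $\theta=t^2/(2(t+\kappa))$. The energy dissipated by the solution up to time $t$ is $D(t)=\frac12\|a\|_2^2-\frac12\|u^*(t)\|_2^2$.

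### 3.2 Sheared Query Readout

Call a Lipschitz function $\omega(t,z)$ *feasible* if $\rho=1+h\omega_z$ is bounded below by a positive constant. A feasible function defines a prediction $u_\omega$ by

$$
u_\omega\big(t,\;z+h(t)\omega(t,z)\big)=k(t)\,\omega(t,z). \tag{3}
$$

Thus the model is queried at $z$, and its output determines both a value and the position at which that value is placed. Define

$$
\Phi(\omega)=\frac{\|a\|_2^2}{2\kappa}-\int a\,\omega(0)\,dz+\frac{k_T}2\int\omega(T)^2dz+\iint\frac{\omega_t^2}{2\mu\,(1+h\omega_z)}\,dz\,dt. \tag{4}
$$

### 3.3 Theoretical Analysis

**Theorem 3.1 (Endpoint recovery).** *For every $a\in L^\infty(\mathbb T)$, $T$, $\kappa$ and $\lambda$, the following hold.*

*(i) The infimum of $\mathcal L$ over Lipschitz predictions, or over $C^1$ predictions, equals*

$$
\mathcal L_*=\int_0^T\mu(t)D(\theta(t))\,dt+\frac1{h_T}\int_{\theta_T}^TD(s)\,ds. \tag{5}
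$$

*It is positive exactly when $D(T)>0$.*

*(ii) Every prediction satisfies*

$$
\boxed{\;\|u(T)-u^*(T)\|_{L^1}\le 2\sqrt{k_T\,\big(\mathcal L(u)-\mathcal L_*\big)}\;} \tag{6}
$$

*(iii) If $D(T)>0$, no sequence of predictions with bounded loss converges to $u^*$ in $L^2((0,T)\times\mathbb T)$.*

There is no restriction on the number, strength or interactions of shocks, and no a priori bound on the prediction.

**Corollary 3.2.** *Estimate (6) also holds for $u_t+u\sum_{j=1}^d\partial_{x_j}u=0$ on $\mathbb T^d$, with $\mathcal L_*$ the infimum of the corresponding loss.*

Next let $\mathcal V_N$ be spanned by products of trigonometric polynomials of degree at most $N$ in $z$ with hat functions on a uniform grid of $N^3$ time cells. This space does not depend on the datum.

**Theorem 3.3 (Convex fine-tuning on a shared basis).** *For every feasible $\omega$ we have $\mathcal L(u_\omega)=\Phi(\omega)$, and $\Phi$ is convex on the convex set of feasible functions.*

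*Let $a\in BV(\mathbb T)$ with $|a|\le M$, and put $a_0=a$. Given $a_j$, choose a feasible $\omega_j\in\mathcal V_N$ that minimizes (4), with datum $a_j$, to accuracy $\varepsilon_{\rm opt}$. Let $a_{j+1}$ be $u_{\omega_j}(T)$ clipped to $[-M,M]$. Then for all $m\geq1$,*

$$
\|a_m-u^*(mT)\|_{L^1}\le 2m\sqrt{k_T\,(C/N+\varepsilon_{\rm opt})}, \tag{7}
$$

*where $C$ depends only on $T,\kappa,\lambda,M$ and $\mathrm{TV}(a)$.*

Finally, consider a system $U_t+F(U)_x=0$ on $\mathbb R$, where $U\in\mathbb R^n$, $n\ge2$, is the deviation from a constant state. We assume that near $0$:

- $F$ is smooth and strictly hyperbolic;
- each characteristic field is genuinely nonlinear or linearly degenerate;
- there is a smooth entropy with positive definite Hessian.

We measure vectors in the Euclidean norm defined by that Hessian at $0$. For shallow water at rest with unit depth and gravity, this is the ordinary norm on depth and discharge.

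Fix a compactly supported $a\in BV(\mathbb R;\mathbb R^n)$ and $M\ge1+n\|a\|_\infty$. Let $U^*$ be the entropy solution with datum $\delta a$, given by the standard Riemann semigroup. Nonlinear effects become of order one after a time of order $1/\delta$. In these units the standard loss is

$$
\mathcal L_\delta(U)=\frac{\|U(0)-\delta a\|_2^2}{2\kappa\delta^2}+\frac1{2\delta^3}\int_0^{T/\delta}\lambda(\delta t)\,\|U_t+F(U)_x\|_2^2\,dt. \tag{8}
$$

Let $\mathcal A_\delta$ consist of the compactly supported Lipschitz functions with $|U|\le M\delta$. When $n\ge3$, we also require $|U_x|\le\delta^{3/4}$.

**Theorem 3.4 (Endpoint recovery for systems).** *There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, every $U\in\mathcal A_\delta$ with $E:=\mathcal L_\delta(U)-\inf_{\mathcal A_\delta}\mathcal L_\delta\le1$ satisfies*

$$
\|U(T/\delta)-U^*(T/\delta)\|_{L^2}\le C\delta\,\big(E+\delta^{1/16}\big)^{1/4}. \tag{9}
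$$

*If one of the Burgers profiles of $a$, defined in Appendix A.7, dissipates energy by time $T$, then the same $U$ satisfies*

$$
\frac\delta T\int_0^{T/\delta}\|U(t)-U^*(t)\|_{L^2}^2\,dt\ge\frac{\delta^2}{C}. \tag{10}
$$

The exponents in (7) and (9) are not optimized. All proofs are in Appendix A.

## 4 Examples and Discussion

**A square wave.** Let $a=1$ on $(0,\frac12)$ and $a=-1$ on $(\frac12,1)$, with $\lambda=1$ and $T\le\frac12$. Then $D(s)=2s/3$, and (5) gives $\mathcal L_*=\frac13\log(1+T/\kappa)$. A prediction whose loss approaches this positive value has a nearly exact endpoint.

**Sharpness.** For $a=0$ and $u=\beta k(t)/k_T$, the loss is $\beta^2/(2k_T)$ and the endpoint error is $|\beta|$. Hence the exponent in (6) is optimal, and the constant is optimal within a factor $\sqrt2$.

**Mechanism.** The characteristics of our near-minimizers are time averages of mollified true characteristics; see (16). Averaging spreads out each shock. At $t=T$ the average reduces to the single time $T$, and the shock reappears in the correct place.

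**Consequences for fine-tuning.** Suppose an adapter class contains a prediction with loss at most $\mathcal L_*+\varepsilon_{\rm app}$. Suppose also that the sampled loss is uniformly within $\varepsilon_{\rm samp}$ of $\mathcal L$ on that class and is minimized to accuracy $\varepsilon_{\rm opt}$. Then (6) bounds the endpoint error by

$$2\sqrt{k_T(\varepsilon_{\rm app}+\varepsilon_{\rm opt}+2\varepsilon_{\rm samp})}.$$

This is a counterpart, valid through shocks, of the conditional estimate (31) of Anonymous (2027). It calls for a specific protocol: give each window its own initial penalty, hold its input fixed, and report only its endpoint. SymOnet penalizes the initial condition in the first window only and optimizes all windows jointly, so our results do not certify its reported experiments.

## 5 Conclusion

For Burgers' equation, the standard residual loss determines the entropy solution at the end of the window, although it cannot recover the trajectory once shocks dissipate energy. The same holds to leading order for weak shocks in one-dimensional systems.

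We do not claim exactness for other fluxes at finite amplitude, or any result for multidimensional systems. Whether the slope bound for $n\ge3$ can be removed is open. Our convexity result concerns the readout (3), and says nothing about the training dynamics of other parameterizations.

## A Detailed Theoretical Analysis and Proofs

Appendices A.1–A.5 prove endpoint recovery for Burgers' equation. Appendix A.6 treats convexity, and Appendix A.7 treats systems.

### A.1 Setting

We work on $\mathbb T$ or on $\mathbb R$. On $\mathbb R$, data and predictions have compact support. We use the following classical facts (Dafermos, 2016).

- The entropy solution is continuous in time with values in $L^1$, and $|u^*|\le\|a\|_\infty$.
- The solution map is an $L^1$ contraction, and $D$ is continuous and nondecreasing.
- Oleinik's inequality $u^*_x\le1/t$ holds.
- There is a Lipschitz function $V$ on $[0,T]\times\mathbb R$ with $V_x=u^*$ and $V_t=-(u^*)^2/2$. For $s<t$ it satisfies the Hopf–Lax inequality $V(t,x)\le V(s,\zeta)+(x-\zeta)^2/(2(t-s))$.

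From (2), for $t>0$,

$$
(1/k)'=-\mu,\quad (1/h)'=-\frac1{h\ell},\quad \theta'=h\mu=\frac{\ell k'}k,\quad \lambda k^2\mu=1,\quad 0<\theta<t. \tag{11}
$$

Let $K_\varepsilon$ be a standard even mollifier supported in $[-\varepsilon,\varepsilon]$. A superscript $\varepsilon$ denotes convolution with it in space. Then $V^\varepsilon$ is $C^1$. Define

$$
\psi(t,x,v)=-\frac1k\int_0^vV^\varepsilon_x(\theta,x-\ell v')\,dv',\qquad J(t,x,v)=\int_0^vv'\,\psi_v(t,x,v')\,dv',
$$

$$
G(x,v)=V(\theta_T,x-\ell_Tv)+\tfrac12\ell_Tv^2-V(T,x).
$$

The Hopf–Lax inequality gives $G\ge0$. Let $G^\varepsilon$ be the same expression with $V^\varepsilon$ in place of $V$. On $\mathbb T$, the functions $\psi,J,G,G^\varepsilon$ are periodic in $x$, even if $V$ is not.

### A.2 An Exact Decomposition of the Loss

For later use with systems, we allow an arbitrary $r\in L^2$ in place of the residual. Write $\mathcal L(u,r)$ for (1) with $R$ replaced by $r$, and define two defects:

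$$
\Delta_0(u,r)=\Big[\int\frac{u^2}{2k}\,dx\Big]_0^T-\iint\Big(\frac{ur}k-\frac{\mu u^2}2\Big),
$$

$$
\Delta_1(u,r)=\Big[\int\psi\,dx\Big]_0^T-\iint(\psi_t+J_x+\psi_vr).
$$

Here $\psi$ and the partial derivatives are evaluated at $(t,x,u(t,x))$. By the chain rule, **both defects vanish when $r=R$**.

**Lemma A.1 (Decomposition).** *Put $z=x-\ell u$ and $\alpha=u-\lambda kr$. With $\mathcal L_*$ defined by (5),*

$$
\begin{aligned}
\mathcal L(u,r)+\Delta_0+\Delta_1={}&\mathcal L_*+\frac1\kappa\int(a^\varepsilon-a)\,u(0)\,dx+\frac1{h_T}\int G^\varepsilon(x,u(T,x))\,dx\\
&+\frac12\iint\mu\int K_\varepsilon(z-\zeta)\big(\alpha-u^*(\theta,\zeta)\big)^2\,d\zeta\,dx\,dt.
\end{aligned} \tag{12}
$$

*Proof.* By (11), $r/k=\mu(u-\alpha)$ and

$$\tfrac12\lambda r^2=\tfrac12\mu(u-\alpha)^2=\tfrac12\mu\alpha^2+\frac{ur}k-\tfrac12\mu u^2.$$

Therefore

$$
\mathcal L(u,r)+\Delta_0=\frac{\|a\|_2^2}{2\kappa}-\frac1\kappa\int a\,u(0)+\frac{\|u(T)\|_2^2}{2k_T}+\frac12\iint\mu\alpha^2. \tag{13}
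$$

For $t>0$ we have $\psi=[V^\varepsilon(\theta,z)-V^\varepsilon(\theta,x)]/h$, where $z=x-\ell v$. Also $J=v\psi-\int_0^v\psi\,dv'$. Differentiation gives

$$
\psi_t=-\frac\psi\ell+\frac{\theta'}h\big[V_t^\varepsilon(\theta,z)-V_t^\varepsilon(\theta,x)\big]-\frac{1-\theta'}h\,vV^\varepsilon_x(\theta,z),\qquad J_x=\frac\psi\ell+\frac vhV_x^\varepsilon(\theta,z).
$$

Since $\theta'=h\mu$ and $\psi_vr=-\mu(u-\alpha)V_x^\varepsilon(\theta,z)$, we obtain

$$
\psi_t+J_x+\psi_vr=\mu\big[V^\varepsilon_t(\theta,z)+\alpha V_x^\varepsilon(\theta,z)-V_t^\varepsilon(\theta,x)\big].
$$

Let $e(s)=\frac12\|u^*(s)\|_2^2=-\int V_t^\varepsilon(s,x)\,dx$. At the two ends of the window,

$$
\psi(0,x,v)=-\frac{a^\varepsilon v}\kappa,\qquad \frac{v^2}{2k_T}+\psi(T,x,v)=\frac1{h_T}\Big(G^\varepsilon(x,v)+\int_{\theta_T}^TV_t^\varepsilon(s,x)\,ds\Big).
$$

Now add $\Delta_1$ to (13). The remaining interior integrand is $\mu\big(\alpha^2/2-\alpha V_x^\varepsilon(\theta,z)-V_t^\varepsilon(\theta,z)\big)$, which gives the last term of (12). The terms independent of $(u,r)$ sum to

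$$
\frac{e(0)}\kappa-\int_0^T\mu\,e(\theta)\,dt-\frac1{h_T}\int_{\theta_T}^Te(s)\,ds.
$$

This equals $\mathcal L_*$, because $\int_0^T\mu+\ell_T/h_T=1/\kappa$. ∎

Take $r=R$, drop the last term, and let $\varepsilon\to0$. For every prediction,

$$
\mathcal L(u)\ge\mathcal L_*+\frac1{h_T}\int G(x,u(T,x))\,dx. \tag{14}
$$

### A.3 The Terminal Gap Controls the Error

**Lemma A.2.** *Let $v$ be bounded and measurable, and put $\mathcal G=\int G(x,v(x))\,dx$. On $\mathbb T$,*

$$
\mathcal G\ge\tfrac14\ell_T\,\|v-u^*(T)\|_1^2. \tag{15}
$$

*On $\mathbb R$, $\|v-u^*(T)\|_2^2\le C(\mathcal G^{1/2}+\mathcal G)$, where $C$ depends on $v$ only through a bound on $|v|$.*

*Proof.* Set

$$g(x,\zeta)=V(\theta_T,\zeta)+\frac{(x-\zeta)^2}{2\ell_T}-V(T,x)\ge0,\qquad \zeta^*(x)=x-\ell_Tu^*(T,x).$$

By Oleinik's inequality and $\ell_T<T$, the function $\zeta^*$ is strictly increasing. Let $x^*$ be its generalized inverse. Since $g_x=(\zeta^*(x)-\zeta)/\ell_T$,

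$$
g(x,\zeta)\ge g(x,\zeta)-g(x^*(\zeta),\zeta)=\frac1{\ell_T}\Big|\int_x^{x^*(\zeta)}|\zeta-\zeta^*(x')|\,dx'\Big|=\frac1{\ell_T}\Big|\int_{\zeta^*(x)}^{\zeta}|x^*(y)-x|\,dy\Big|.
$$

The last equality computes the area of one curvilinear triangle in two ways.

Let $S$ be the set of $(x,y)$ with $y$ between $\zeta^*(x)$ and $x-\ell_Tv(x)$. Let $m(y)$ be the measure of its section at height $y$. The integral of $|x-x_0|$ over a set of measure $m$ is at least $m^2/4$. By Fubini's theorem,

$$
\mathcal G\ge\frac1{4\ell_T}\int m^2\,dy,\qquad\int m\,dy=\ell_T\|v-u^*(T)\|_1.
$$

On $\mathbb T$, both $S$ and $|x^*(y)-x|$ are invariant under translation by $(1,1)$. The strip $0\le x<1$ can therefore be exchanged for the strip $0\le y<1$, and Cauchy–Schwarz gives (15).

On $\mathbb R$, choose a bounded interval $I$ outside which $u^*(T)=0$ and $G(x,v(x))=\ell_Tv(x)^2/2$. Restricting $S$ to $x\in I$ confines $y$ to a bounded interval, so $\|v-u^*(T)\|_{L^1(I)}\le C\mathcal G^{1/2}$. Boundedness on $I$ and the formula for $G$ outside $I$ finish the proof. ∎

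### A.4 Near-Minimizers from Averaged Characteristics

**Lemma A.3.** *There are $C^1$ predictions with loss tending to $\mathcal L_*$ such that $|u|,|\alpha|\le\|a\|_\infty$ and $z_x>0$. On $\mathbb R$, their supports lie in a fixed bounded set.*

*Proof.* Put $b=K_\tau*u^*$ for $0<\tau\le1$, and let $Z_s=b(s,Z)$ with $Z(0,y)=y$. Since $b_x\le1/s$,

$$0<Z_y(s,y)\le\frac{s}{s'}\,Z_y(s',y)\qquad(0<s'\le s).$$

Set $A(t,y)=b(\theta(t),Z(\theta(t),y))$. For each $y$, solve backward in time

$$
X_t=Y,\quad Y_t=\frac{k'}k(Y-A),\qquad X(T)=Z(T),\quad Y(T)=\frac{Z(T)-Z(\theta_T)}{\ell_T}.
$$

By (11), $X-\ell Y-Z(\theta)$ has zero time derivative. It vanishes at $T$, hence everywhere. In particular $X(0,y)=y$ and $(X/h)_t=-Z(\theta)/(h\ell)$. For $t>0$ this gives

$$
X(t,y)=\frac{h(t)}{h_T}Z(T,y)+h(t)\int_t^T\frac{Z(\theta(s),y)}{h(s)\ell(s)}\,ds. \tag{16}
$$

The weights are positive and sum to one. Hence $0<X_y\le(T/\theta)Z_y(\theta)$. Similarly, $Y/k=Y(T)/k_T+\int_t^T\mu A\,ds$ gives $|Y|\le\|a\|_\infty$.

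Define $u(t,X(t,y))=Y(t,y)$. This is a $C^1$ prediction with $R=Y_t$, $z=Z(\theta,y)$ and $\alpha=b(\theta,z)$. On $\mathbb R$ it vanishes outside a fixed interval.

For this fixed $u$, the map $x\mapsto z$ is a diffeomorphism. We may therefore let $\varepsilon\to0$ in (12) by dominated convergence:

$$
\mathcal L(u)-\mathcal L_*=\frac1{h_T}\int G(x,u(T,x))\,dx+\frac12\iint\mu\,(b-u^*)^2(\theta,z)\,dx\,dt.
$$

In the last term, the spatial integral is bounded uniformly in $t$ and $\tau$. It is also at most $(T/\theta)\|b(\theta)-u^*(\theta)\|_2^2$. That term therefore tends to zero as $\tau\to0$.

For almost every $y$, we have $\frac d{ds}V(s,Z)=u^*b-(u^*)^2/2$ for almost every $s$. Jensen's inequality gives $\ell_TY(T)^2\le\int_{\theta_T}^Tb(s,Z)^2\,ds$. Together these yield

$$
G(X(T,y),Y(T,y))\le\frac12\int_{\theta_T}^T(b-u^*)^2(s,Z(s,y))\,ds.
$$

Integrate against $dx=Z_y(T)\,dy\le(T/\theta_T)Z_y(s)\,dy$. The result is at most $C\|b-u^*\|^2_{L^2_{s,x}}$, which tends to zero. ∎

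### A.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Inequality (14) and Lemma A.3 identify the infimum. Its positivity criterion follows because $D$ is continuous and nondecreasing with $D(0)=0$. Part (ii) follows from (14), (15) and $h_T=k_T\ell_T$.

For (iii), suppose $u_j\to u^*$ in $L^2$ with bounded loss. The residuals $R_j$ are bounded in $L^2$ and tend to zero as distributions, so they tend to zero weakly in $L^2$. Hence

$$\frac d{dt}\,\frac12\|u_j\|_2^2=\int u_jR_j\,dx\longrightarrow0$$

as distributions on $(0,T)$. Thus $\|u^*(t)\|_2$ is constant, and $D(T)=0$. ∎

*Proof of Corollary 3.2.* Use the measure-preserving coordinates $x=x_1$ and $y_j=x_{j+1}-x_1$. The equation becomes Burgers' equation in $x$ with parameter $y$. Both the entropy solution and the loss decompose over $y$.

We claim that the infimum equals $\int\mathcal L_*(a(\cdot,y))\,dy$. The lower bound is immediate. For the upper bound, (5) and $L^1$ contraction show that $\mathcal L_*$ is $L^1$-Lipschitz on uniformly bounded data. So is the loss of a uniformly bounded prediction. We may thus assume that $a$ is independent of $y$ on each of finitely many cubes.

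On each cube, multiply a prediction from Lemma A.3 by a cutoff $\chi(y)\in[0,1]$. The loss contains no $y$-derivatives, so the cost of the transition region tends to zero with its measure. This proves the claim. Now integrate (6) in $y$ and apply Cauchy–Schwarz. ∎

### A.6 Convexity and Proof of Theorem 3.3

**Lemma A.4.** *For feasible $\omega$, the prediction $u_\omega$ satisfies $\omega_t=-\mu\alpha\rho$ and $\mathcal L(u_\omega)=\Phi(\omega)$. The functional $\Phi$ is convex.*

*Proof.* The change of variables in (3) is bi-Lipschitz, with $z=x-\ell u$ and $dx=\rho\,dz$. By (11), $z_t+uz_x=h\mu\alpha$. Differentiating $u=k\omega(t,z)$ gives

$$R=k'\omega+k(\omega_t+h\mu\alpha\,\omega_z).$$

The definition of $\alpha$ gives $R=k'\omega-k\mu\alpha$. Hence $\omega_t=-\mu\alpha\rho$.

Substitute this into (13), and use $\int\omega^2\rho\,dz=\int\omega^2dz$ at time $T$. The result is (4). Convexity follows from that of $(p,\rho)\mapsto p^2/\rho$ on $\rho>0$. ∎

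**Lemma A.5 (Regular near-minimizers).** *Let $a\in BV$ and $0<\varepsilon\le\frac12$. Let $K$ be a smooth even probability kernel with $\int|z|K\le C_0\varepsilon$ and $\|K'\|_1\le C_0/\varepsilon$; on $\mathbb R$, take $K=K_\varepsilon$. Let $\omega^0$ represent a prediction from Lemma A.3 with loss at most $\mathcal L_*+\varepsilon$. Then $\omega=(1-\varepsilon)K*\omega^0$ satisfies*

$$
\Phi(\omega)\le\mathcal L_*+C\varepsilon,\qquad\rho\ge\varepsilon,\qquad|\omega_z|\le C/\varepsilon,\qquad|\omega_t|\le\|a\|_\infty\,\mu\rho.
$$

*Moreover $|u_\omega|\le\|a\|_\infty$, $|R|\le C$ and $|\partial_xu_\omega|\le C\varepsilon^{-2}$.*

*Proof.* We have $|\omega^0|\le\|a\|_\infty/k$, $|\omega^0_t|\le\|a\|_\infty\mu\rho^0$ and $\rho=\varepsilon+(1-\varepsilon)K*\rho^0$. These give the pointwise bounds, since $\partial_xu_\omega=k\omega_z/\rho$ and $R=(u_\omega-\alpha)/(\lambda k)$.

By Jensen's inequality, convolution does not increase the last two terms of (4). It changes the linear term by at most $\|a-K*a\|_1\|a\|_\infty/\kappa\le C\varepsilon$. Finally, convexity gives $\Phi(\omega)\le(1-\varepsilon)\Phi(K*\omega^0)+\varepsilon\Phi(0)$. ∎

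*Proof of Theorem 3.3.* The first assertion is Lemma A.4. We next show that the feasible infimum over $\mathcal V_N$ is at most $\mathcal L_*+C/N$. We may assume $N$ is large, since otherwise $\omega=0$ suffices.

Take the Jackson kernel of degree at most $N$, which is nonnegative and has first absolute moment $O(1/N)$. Convolve it with the periodization of $\frac N2e^{-N|z|}$. The resulting kernel $K$ still has degree at most $N$, and $|K'|\le NK$. Apply Lemma A.5 with $\varepsilon=1/N$. Then

$$|\omega_{tz}|\le CN\rho,\qquad|\rho_t|\le k|\omega_z|+h|\omega_{tz}|\le CN^2\rho.$$

On each time cell, $\mu\rho$ therefore varies by a factor $1+O(1/N)$.

Let $\tilde\omega\in\mathcal V_N$ be the piecewise linear interpolant of $\omega$ in time. The bound on $\omega_{tz}$ gives $|\tilde\rho-\rho|\le CN^{-2}\rho$, so $\tilde\omega$ is feasible. On each cell, $\int\tilde\omega_t^2\,dt\le\int\omega_t^2\,dt$. Thus the last term of (4), which is at most $M^2/(2\kappa)$, grows by a factor of at most $1+C/N$. The other terms do not change.

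By (6), each window now contributes an error of at most $2\sqrt{k_T(C/N+\varepsilon_{\rm opt})}$, and clipping does not increase it. Feasibility implies $\partial_xu_\omega(T)\le1/\ell_T$, so $\mathrm{TV}(a_j)\le2/\ell_T$ for $j\ge1$. The constant is therefore uniform over windows. Summing the errors with the $L^1$ contraction gives (7). ∎

### A.7 Systems and Proof of Theorem 3.4

We first collect the scalar results in the form needed for one wave family. Let $\gamma\in\mathbb R$, let $a\in BV(\mathbb R)$ have compact support, and let $\sigma(s,\xi)$ be the entropy solution of $\sigma_s+\gamma\sigma\sigma_\xi=0$ with datum $a$. Define $\Delta_1$ using

$$
\psi=-\frac1k\int_0^v\sigma^\varepsilon(\theta,\xi-\gamma\ell v')\,dv',\qquad J=\gamma\int_0^vv'\psi_v\,dv'.
$$

For $|v|\le M+1$ and $\varepsilon\le\frac12$, these functions vanish when $\xi$ is outside a fixed interval $I$. The function $\psi_v$ is $C^1$, and

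$$
|\psi_v|\le C,\qquad|\psi_{vv}|+|\psi_{v\xi}|+|\psi_{vs}|\le C/\varepsilon. \tag{17}
$$

**Lemma A.6.** *There is a number $\mathcal L_*^\gamma$ such that, for every $0<\varepsilon\le\frac12$:*

*(a) Some prediction $u$, supported in a fixed bounded set, satisfies $|u|\le\|a\|_\infty$, $|u_\xi|\le C\varepsilon^{-2}$, $|R|\le C$ and $\mathcal L(u,R)\le\mathcal L^\gamma_*+C\varepsilon$, where $R=u_s+\gamma uu_\xi$.*

*(b) For every prediction $w$ with $|w|\le M+1$ and every $r\in L^2$,*

$$\mathcal L(w,r)+\Delta_0+\Delta_1\ge\mathcal L^\gamma_*+C^{-1}\min\{d,d^2\}-C\varepsilon,\qquad d=\|w(T)-\sigma(T)\|_2^2.$$

*Proof.* If $\gamma\ne0$, multiplying data, predictions and residuals by $\gamma$ reduces to Burgers' equation and multiplies the loss and defects by $\gamma^2$. Part (a) is then Lemma A.5. Part (b) follows from (12) and Lemma A.2. Indeed $\|a^\varepsilon-a\|_1\le C\varepsilon$, while $G^\varepsilon-G$ is $O(\varepsilon)$ and has bounded support.

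If $\gamma=0$, take $\mathcal L_*^0=0$ and $u=a^\varepsilon$. Here $\psi=-a^\varepsilon v/k$ and $\psi_s+\psi_vr=\mu\alpha a^\varepsilon$. Adding $\Delta_1$ to (13) gives

$$
\frac{\|a\|_2^2-\|a^\varepsilon\|_2^2}{2\kappa}+\frac1\kappa\int(a^\varepsilon-a)w(0)+\frac{\|w(T)-a^\varepsilon\|_2^2}{2k_T}+\frac12\iint\mu(\alpha-a^\varepsilon)^2.
$$

This is at least $d/(2k_T)-C\varepsilon$. ∎

**Normalization.** Subtract the affine part of the entropy and choose linear coordinates in which it equals $|U|^2/2+O(|U|^3)$. Then $DF(0)$ is symmetric. After a rotation, $DF(0)=\operatorname{diag}(c_1,\dots,c_n)$ with distinct $c_i$.

Put $\gamma_i=\partial_{ii}F_i(0)$. The *Burgers profile* $\sigma_i$ is the entropy solution of $\sigma_s+\gamma_i\sigma\sigma_\xi=0$ whose datum is the component $a_i$. Write $\mathcal L_{*,i}$ for the corresponding number in Lemma A.6.

We use one published result on systems (Chen et al., 2013, Theorem 1.1). Under our hypotheses, for small $\delta$,

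$$
\sup_{t>0}\Big\|U^*(t)-\delta\sum_i\sigma_i(\delta t,\cdot-c_it)\,\mathbf e_i\Big\|_{L^1}\le C\delta^2. \tag{18}
$$

Both terms are $O(\delta)$ in $L^\infty$, so their $L^2$ distance is $O(\delta^{3/2})$.

Set $s=\delta t$, $U=\delta W$ and $U_t+F(U)_x=\delta^2r$. Then

$$
W_s+\delta^{-1}DF(0)W_x+B(W)_x=r,\qquad B(W)=\frac{F(\delta W)-F(0)-\delta DF(0)W}{\delta^2}. \tag{19}
$$

We view the $i$th component in the moving coordinate $\xi=x-c_is/\delta$, which we call *frame $i$*. With this convention, $\mathcal L_\delta(U)=\sum_i\mathcal L(W_i,r_i)$.

*Proof of Theorem 3.4.* Fix $\varepsilon=\delta^{1/16}$.

**Step 1: upper bound on the infimum.** Let $\Gamma_i$ be the integral curve of the $i$th eigenvector field of $DF$, with $\Gamma_i(0)=0$ and $\Gamma_i'(0)=\mathbf e_i$. The $i$th eigenvalue at $\Gamma_i(v)$ is $c_i+\gamma_iv+O(v^2)$. Take $u_i$ from Lemma A.6(a), with residual $R_i$, and consider

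$$\sum_i\Gamma_i\big(\delta u_i(s,x-c_is/\delta)\big).$$

Its slope is at most $C\delta\varepsilon^{-2}=C\delta^{7/8}$, so it belongs to $\mathcal A_\delta$ for small $\delta$.

For $s\ge C\delta$ the summands have disjoint supports, and on the $i$th support $r=R_i\mathbf e_i+O(\delta\varepsilon^{-2})$. For $s\le C\delta$, overlaps change $DF$ by $O(\delta)$, so $|r|\le C\varepsilon^{-2}$. The initial value is $\delta\sum_iu_i(0)\mathbf e_i+O(\delta^2)$. Hence

$$
\inf_{\mathcal A_\delta}\mathcal L_\delta\le\sum_i\mathcal L_{*,i}+C\varepsilon+C\delta\varepsilon^{-4}\le\sum_i\mathcal L_{*,i}+C\delta^{1/16}. \tag{20}
$$

From now on, $U$ is as in the theorem. By (20) its loss is bounded, so $\|W(0)\|_2+\|r\|_{L^2}\le C$.

**Step 2: the energy defect.** The rescaled entropy identity reads

$$
H_s+\delta^{-1}P_x=\nabla H\cdot r, \tag{21}
$$

where

$$H=\tfrac12|W|^2+O(\delta|W|^2),\quad\nabla H=W+O(\delta|W|),\quad P=\tfrac12\sum_jc_jW_j^2+O(\delta|W|^2).$$

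Gronwall's inequality gives $\sup_s\|W(s)\|_2\le C$. Multiplying (21) by $1/k$ and integrating then gives $\sum_i\Delta_0(W_i,r_i)=O(\delta)$.

**Step 3: the other families leave frame $i$.** Let $I$ be any bounded interval. Choose a bounded, smooth, nondecreasing $\chi(\xi)$ whose derivative is compactly supported and equals $1$ on $I$.

For $n=2$, write (21) in frame $i$ and integrate against $\chi$. The flux becomes $P-c_iH=\frac12(c_j-c_i)W_j^2+O(\delta|W|^2)$, where $j\ne i$.

For $n\ge3$ and $j\neq i$, write the $j$th equation of (19) in frame $i$ and integrate against $\chi W_j$. The slope bound gives $|W_j\,\partial_\xi B_j(W)|\le C\delta^{-1/4}|W|^2$.

In both cases, integration by parts and Step 2 yield

$$
\sum_{j\ne i}\int_0^T\!\!\int_IW_j^2\,d\xi\,ds\le\begin{cases}C\delta,&n=2,\\C\delta^{3/4},&n\ge3.\end{cases} \tag{22}
$$

**Step 4: the second defect for $n\ge3$.** In frame $i$,

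$$\partial_sW_i+\gamma_iW_i\partial_\xi W_i=r_i-\partial_\xi Q,\qquad Q=B_i(W)-\tfrac12\gamma_iW_i^2.$$

Taylor expansion gives $|Q|\le C\big(\delta+\sum_{j\ne i}|W_j|\big)$. The chain rule and one integration by parts give

$$\Delta_1(W_i,r_i)=\iint Q\,\big(\psi_{v\xi}+\psi_{vv}\,\partial_\xi W_i\big).$$

By (17), (22) and the slope bound, $|\Delta_1|\le C\varepsilon^{-1}\delta^{-1/4}\delta^{3/8}=C\delta^{1/16}$.

**Step 5: the second defect for $n=2$.** There is no slope bound here, so we correct $\psi$ to an exact entropy of the system.

Let $\Pi$ be a chart of Riemann invariants with $\Pi(0)=0$ and $D\Pi(0)=\mathrm{Id}$. Put $w=\delta^{-1}\Pi(\delta W)$ and $\tilde r=D\Pi(\delta W)r$. Then

$$\partial_sw_j+\delta^{-1}\Lambda_j(w)\,\partial_xw_j=\tilde r_j,\qquad j=1,2,$$

where $\Lambda_j$ are the eigenvalues. They satisfy $|\nabla\Lambda_j|\le C\delta$ and $\Lambda_1(v,0)=c_1+\delta\gamma_1v+O(\delta^2)$.

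We have $|w-W|\le C\delta|W|$ and $|\tilde r-r|\le C\delta|r|$. Replacing $(W,r)$ by $(w,\tilde r)$ therefore changes the loss, the defects $\Delta_0$, and the endpoint in $L^2$ by $O(\delta)$. It remains to estimate $\Delta_1(w_i,\tilde r_i)$. By symmetry we take $i=1$.

Given $\varphi\in C^1[-M-1,M+1]$ with $\varphi(0)=0$, solve on the corresponding square

$$
\eta(w)=\varphi(w_1)+\int_0^{w_1}\!\!\int_0^{w_2}\frac{\partial_2\Lambda_1\,\partial_1\eta-\partial_1\Lambda_2\,\partial_2\eta}{\Lambda_2-\Lambda_1}.
$$

The integral operator has norm $O(\delta)$ on $C^1$. There is thus a unique solution, linear in $\varphi$, with

$$\|\eta-\varphi(w_1)\|_{C^1}\le C\delta\|\varphi'\|_\infty.$$

The equation says that the form $\delta^{-1}\sum_j(\Lambda_j-c_1)\,\partial_j\eta\,dw_j$ is closed. Let $q$ be its primitive with $q(0)=0$. Integrating first along the $w_1$-axis, and then in the $w_2$-direction, gives

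$$
\Big|q(w)-\gamma_1\int_0^{w_1}v\varphi'(v)\,dv\Big|\le C(\delta+|w_2|)\,\|\varphi'\|_\infty.
$$

Apply this construction to $\varphi=\psi(s,\xi,\cdot)$. Being bounded and linear, it commutes with $\partial_s$ and $\partial_\xi$. In frame 1 the chain rule gives the exact identity

$$\Big[\int\eta\,d\xi\Big]_0^T=\iint\big(\eta_s+q_\xi+\nabla_w\eta\cdot\tilde r\big).$$

By (17),

$$|\eta-\psi|+|\nabla_w\eta-(\psi_v,0)|\le C\delta,\qquad|\eta_s-\psi_s|+|q_\xi-J_\xi|\le C\varepsilon^{-1}(\delta+|w_2|),$$

and all these terms vanish for $\xi\notin I$. With (22), we obtain

$$|\Delta_1(w_1,\tilde r_1)|\le C\varepsilon^{-1}\delta^{1/2}\le C\delta^{1/16}.$$

**Step 6: the endpoint.** Apply Lemma A.6(b) to each component, using $W$ when $n\ge3$ and $w$ when $n=2$. Let $d_i$ be its squared $L^2$ distance from $\sigma_i(T)$. Summing over $i$, and using (20) and the bounds on the defects, gives

$$\sum_i\min\{d_i,d_i^2\}\le C\big(E+\delta^{1/16}\big).$$

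Since $E\le1$, it follows that $\sum_id_i\le C(E+\delta^{1/16})^{1/2}$. Together with (18), this proves (9).

**Step 7: the interior.** Suppose (10) fails for every choice of $C$ and $\delta_0$. By (18), there is a sequence $\delta\to0$ along which $W_i\to\sigma_i$ in $L^2((0,T)\times\mathbb R)$ in frame $i$, for every $i$.

By (22), $B_i(W)\to\gamma_i\sigma_i^2/2$ locally in $L^1$. Hence $r_i\to0$ as distributions in frame $i$, and therefore weakly in $L^2$. Integrating (21) in space gives

$$\frac d{ds}\int H\,dx=\sum_i\int W_ir_i\,d\xi+O\big(\delta\|r(s)\|_2\big)\longrightarrow0$$

as distributions on $(0,T)$. Thus $\sum_i\|\sigma_i(s)\|_2^2$ is constant. Each summand is nonincreasing, so no profile dissipates energy, contrary to the hypothesis. ∎
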